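# Gaussian Mixture Approximation of Diffusions in Hilbert Space via Unbiased Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite Gaussian mixtures are dense in the Wasserstein space over a separable Hilbert space. We ask how many components are needed for a scalar diffusion, viewed as a random element of $L^2(0,1)$. With $K$ point masses, the best $W_2$ error is known to be of order $(\log K)^{-1/2}$. With $K$ Gaussian components, we prove a dichotomy. If the volatility is constant, the error is $O(K^{-1/2})$ for every smooth bounded drift. Otherwise, its exact order is $(\log K)^{-3/2}(\log\log K)^{1/2}$. This beats the rate $(\log K)^{-1}$ given by linearizing around a coarse path, and it is attained by linearizing around a noisy but unbiased copy of the path. For non-constant volatility, the whole gain over point masses is lost if the covariances are diagonal in the cosine basis.

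## 1 Introduction

Gaussian mixtures are a natural model for random functions. López-Montero, Álvarez-López and Matabuena [1] recently developed this model on separable Hilbert spaces and showed that it is dense for every Wasserstein distance. Their proof shrinks the components to point masses. It gives no Wasserstein rate, and it does not show what the covariance operators contribute.

Point masses are very inefficient in infinite dimensions: a diffusion requires $\exp(\Theta(\varepsilon^{-2}))$ of them to reach accuracy $\varepsilon$ [2, 3]. On the other hand, a diffusion is nearly Gaussian over short time intervals. This paper determines how much Gaussian components gain from that fact.

**Model and objective.** Let $\mathcal X=L^2(0,1)$, let $B$ be a Brownian motion, and let $P$ be the law on $\mathcal X$ of the solution to
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x_0\in\mathbb R .$$
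Throughout, $b$ and $\sigma$ are smooth and bounded, with bounded derivatives of all orders, and $\inf\sigma>0$. We study
$$\mathcal E_K(P):=\inf\Big\{W_2(P,Q):\ Q=\sum_{k=1}^K\pi_k\,\mathcal N(m_k,\mathcal K_k)\Big\},$$
where the weights, means and trace-class covariances are arbitrary. Excluding $\mathcal K_k=0$, as in [1], does not change the infimum.

**Notation.** We write $\|\cdot\|$ for the norm of $\mathcal X$ and $|\cdot|$ for Euclidean norms. Operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. For a random element, $\|\xi\|_{(p)}:=(\mathbb E\|\xi\|^p)^{1/p}$. Inside $W_2$ and $\mathcal E_K$, a random element stands for its law. The constants $c,C>0$ may depend on $(b,\sigma,x_0)$ and change from line to line.

### 1.1 Contributions and paper organization

- **Exact rate for non-constant volatility.** We prove matching upper and lower bounds of order $(\log K)^{-3/2}(\log\log K)^{1/2}$ (Theorem 2). Both hold for each fixed equation.
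- **Polynomial rate for constant volatility.** In this case $P$ is exactly a continuous mixture of Gaussian measures, and $O(\varepsilon^{-2})$ components suffice (Theorem 3).
- **A limitation of diagonal covariances.** For non-constant volatility, covariances that are diagonal in the cosine basis achieve only the point-mass rate (Proposition 4).

Section 2 explains the main construction and Section 3 states the rates. Proofs are in the appendix.

### Related work

*Functional quantization.* Luschgy and Pagès [2] obtained the order $(\log K)^{-1/2}$ for scalar diffusions, and Dereich [3] found sharp constants. He and Yuan [4] recently proved the same upper bound for general Itô processes in the supremum norm. These results give the best general bound on $\mathcal E_K(P)$ that we know of. Their lower bounds do not apply to Gaussian components. Corlay [5] quantizes only finitely many coordinates of the driving noise, but the resulting solutions are in general not conditionally Gaussian.

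*Mixture models.* Ma, Wu and Yang [6] determine optimal approximation rates for Gaussian location mixtures on the line. Gaussian mixtures on function spaces appear in variational approximation [7] and in inverse problems [8]. Li, Lu, Mattingly and Wang [9] use mixtures as one-step transition laws in weak schemes. We are not aware of earlier lower bounds on $\mathcal E_K(P)$ for diffusions.

*Techniques.* The Poisson expansion behind Theorem 3 comes from exact simulation [10]. The idea that a coupling can beat a pathwise approximation of a stochastic equation appears in work of Davie [11]. We also use Bony's paraproduct [12], the sampling arguments of Maurey [13] and Wyner [14], the second-moment method for mixtures [15], and the sequential coupling of Marton and Talagrand (see [16]).

## 2 Unbiased linearization

Let $f$ solve $f'=\sigma\circ f$ with $f(0)=x_0$. Then $X=f(Y)$, where $Y$ is a Brownian motion with bounded drift. Put $\omega_j=(j-\frac12)\pi$ and $\phi_j(t)=\sqrt2\sin(\omega_jt)$. For $n\ge2$, let $\lambda_j=\omega_{\max(j,n)}^{-2}$ and
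$$R=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\phi_j,\qquad M=\sum_{j\le n}(\omega_j^{-2}-\lambda_j)^{1/2}\,\xi_j'\phi_j,\tag{1}$$
with independent standard Gaussian coefficients. Then $M+R$ is a Brownian motion, and $\mathbb ER_t^2\le2\sum_j\lambda_j\le C/n$.

We first describe the construction informally, ignoring the drift. A component label with $O(n)$ bits can account for the coarse path $M$. Taylor's formula gives
$$f(M+R)=f(M)+f'(M)\,(R+gR^2)+O(|R|^3),\qquad g=\tfrac12\sigma'(f(M)).\tag{2}$$
Keeping only $f(M)$ gives point masses, with error $n^{-1/2}$. Keeping the linear term gives Gaussian components, with error $n^{-1}$. The quadratic term looks out of reach, because $O(n)$ further bits reduce the uncertainty about $R$ only by a constant factor.

Instead, let the label also record $U=R+Z$, where $Z$ is independent centered Gaussian noise, large enough that $U$ carries only $O(n)$ bits about $R$. The process
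$$R+gUR=R+gR^2+gZR$$
is Gaussian given $U$. The unwanted term $gZR$ is as large as $gR^2$. However, it has mean zero given $R$, so it changes the law only at second order. The rigorous construction keeps only products in which $U$ supplies the lower frequency.

**Proposition 1 (Absorbing a quadratic term).** *For every $C_g$ there is $C$ such that the following holds for all large $n$. If $g\in C^1[0,1]$ satisfies $\|g\|_\infty+n^{-1}\|g'\|_\infty\le C_g$ and $\log K\ge Cn$, then*
$$\mathcal E_K(R+gR^2)\le Cn^{-3/2}\sqrt{\log n}.$$

The proof is given in Appendix B.2.

## 3 Approximation theory

The construction above is optimal, including its logarithmic factor.

**Theorem 2 (Non-constant volatility).** *If $\sigma$ is not constant, then for all $K\ge3$,*
$$c\,\frac{\sqrt{\log\log K}}{(\log K)^{3/2}}\le\mathcal E_K(P)\le C\,\frac{\sqrt{\log\log K}}{(\log K)^{3/2}}.$$

Thus accuracy $\varepsilon$ takes $\exp\big(\Theta(\varepsilon^{-2/3}\log^{1/3}(1/\varepsilon))\big)$ components.

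The lower bound has a simple source. In a diffusion, the local high-frequency energy follows the local level of the path. Within a Gaussian component the two are nearly independent, so a mixture must link them through its label, and this adds variance. With $n=\log K$, each dyadic frequency band between $n^{5/3}$ and $n^2$ contributes at least $cn^{-3}$ to the squared error. Constant volatility removes this obstruction.

**Theorem 3 (Constant volatility).** *If $\sigma$ is constant, then $P$ is a mixture of Gaussian measures, and $\mathcal E_K(P)\le CK^{-1/2}$. Moreover, for all large $K$, some mixture $Q$ of $K$ Gaussian measures satisfies $\chi^2(Q\|P)\le C/K$.*

No lower bound can hold for every nonlinear drift. For the Beneš equation [18], with $b=\tanh$, $\sigma=1$ and $x_0=0$, the law $P$ is the average of the laws of $B_t+t$ and $B_t-t$.

The $L^2$ benchmarks of [1] use covariances that are diagonal in the basis $1,\sqrt2\cos(\pi t),\sqrt2\cos(2\pi t),\dots$. Let $\mathcal E_K^{\rm diag}(P)$ be the best error under this restriction, with no limit on the number of basis functions.

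**Proposition 4 (Diagonal covariances).** *If $\sigma$ is not constant, then for all $K\ge2$,*
$$c(\log K)^{-1/2}\le\mathcal E_K^{\rm diag}(P)\le C(\log K)^{-1/2}.$$

These results are proved in Appendices B.3–B.6.

## 4 Final remarks

For a diffusion with non-constant volatility, unrestricted Gaussian components cube the quantization error, up to a factor $\sqrt{\log\log K}$ that cannot be removed. For constant volatility, they turn a logarithmic rate into a polynomial one.

We do not claim that the exponent in Theorem 3 is optimal. The proofs use the scalar transformation $f$ and do not cover general systems of equations. The upper bounds are existence results, and we do not know whether a practical fitting algorithm attains them.

---

**Appendix organization.** Appendix A lists the standard facts that we use. Appendix B contains the proofs.

## A Background

### A.1 Gaussian measures and transport

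Let $\rho=\mathcal N(0,\mathcal K)$, and let $\mu,\nu$ be probability measures on the same separable Hilbert space.

**(F1)** $W_2^2(\mu,\rho)\le2\|\mathcal K\|_{\rm op}\,\mathrm{KL}(\mu\|\rho)$ [16]. By Jensen's inequality, $\mathrm{KL}(\mu\|\nu)\le\log\int(d\mu/d\nu)^2d\nu\le\chi^2(\mu\|\nu)$.

**(F2)** If $\log(d\mu/d\rho)$ is $\ell$-Lipschitz along the Cameron–Martin space, then $\mathrm{KL}(\mu\|\rho)\le\ell^2/2$ [19].

**(F3)** $W_2^2(\mu,\nu)\le2\int\|x\|^2\,d|\mu-\nu|$ [20, Theorem 6.15].

**(F4)** For every $\psi\in L^1$ and $r>0$, $\mathbb P\big(\int_{1/2}^1|B_t-\psi_t|\,dt\le r\big)\le Ce^{-c/r^2}$. This combines Anderson's inequality with the Brownian small-ball estimate [21].

**(F5)** Use coordinates in which $\rho$ is standard. Let $\Lambda_{a,S}$ be the $\rho$-density of $\mathcal N(a,I+S)$, where $a\in\ell^2$ and $S$ is symmetric, of finite rank, with $\|S\|_{\rm op}<1$. Gaussian integration gives
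$$\int\Lambda_{0,S}\Lambda_{0,S'}\,d\rho=\det(I-SS')^{-1/2},\qquad\int\Lambda_{a,S}^2\,d\rho=\det(I-S^2)^{-1/2}e^{\langle a,(I-S)^{-1}a\rangle}.$$

We also use that $W_2^2$ is jointly convex, that $\mathcal E_K$ is 1-Lipschitz for $W_2$, and that continuous affine maps preserve Gaussian mixtures.

### A.2 Reduction to unit volatility

The map $f$ is a bi-Lipschitz diffeomorphism of $\mathbb R$ with bounded derivatives. The process $Y=f^{-1}(X)$ solves $dY=\beta(Y)dt+dB$ with $Y_0=0$ and $\beta=(b/\sigma-\sigma'/2)\circ f$. By the Girsanov and Itô formulas, its density with respect to Wiener measure $\mathbb W$ is
$$\Psi(w)=\exp\Big(F(w_1)-\int_0^1V(w_t)\,dt\Big),\qquad F(x)=\int_0^x\beta,\quad V=\tfrac12(\beta^2+\beta').$$
The function $\log\Psi$ is Lipschitz for the supremum norm. In particular, $\Psi^{\pm1}\le Ce^{C\|w\|_\infty}$. By Cauchy–Schwarz, for every Borel set $A$,
$$\mathbb P(Y\in A)\le C\,\mathbb W(A)^{1/2}.\tag{3}$$

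## B Proofs

### B.1 A sampling lemma

**Lemma 5.** *Let $\nu=\mathbb E\nu_U$ be a mixture of probability measures on $\mathcal X$, and let $\mathcal G$ be a set with $p:=\mathbb P(U\notin\mathcal G)\le\frac12$.*

*(i) The measure $\nu^{\mathcal G}:=\mathbb E[\nu_U\mid U\in\mathcal G]$ satisfies $W_2^2(\nu,\nu^{\mathcal G})\le C\sqrt p$.*

*(ii) If $\int(d\nu_u/d\rho)^2d\rho\le D$ for all $u\in\mathcal G$, then there are $u_1,\dots,u_K\in\mathcal G$ with*
$$W_2^2\Big(\nu,\frac1K\sum_k\nu_{u_k}\Big)\le C\big(\sqrt p+\sqrt{D/K}\big).$$

*Here $C$ depends only on bounds for the fourth moments of $\nu$ and $\rho$.*

*Proof.* We have $\nu-\nu^{\mathcal G}=\mathbb E[\nu_U\mathbf 1_{U\notin\mathcal G}]-p\nu^{\mathcal G}$ and $\nu^{\mathcal G}\le2\nu$. So (i) follows from (F3) and Cauchy–Schwarz.

For (ii), draw the $u_k$ independently from the law of $U$ given $U\in\mathcal G$. The densities of $\frac1K\sum_k\nu_{u_k}$ and $\nu^{\mathcal G}$ have expected squared distance at most $D/K$ in $L^2(\rho)$. Choose a realization that satisfies this bound, and apply (F3) and Cauchy–Schwarz again. ∎

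### B.2 Proof of Proposition 1

Constants in this proof depend on $C_g$.

**Step 1 (frequency bands).** Put $n_i=2^in$. Band $0$ consists of the indices $j\le n$, and band $i\ge1$ of the indices $n_{i-1}<j\le n_i$. Let $P_i$ project onto the span of the $\phi_j$ in band $i$. Write $x_i=P_ix$ and $\Pi_l=P_0+\dots+P_l$. On band $i$ we have $\lambda_j\le n_i^{-2}$ and $\omega_j\le\pi n_i$. Hence $\mathbb ER_i(t)^2\le2/n_i$.

Choose the integer $L$ with $\theta n/2<2^L\le\theta n$, where the constant $\theta\in(0,1)$ is fixed in Step 3. With $c_{ii}=1$ and $c_{il}=2$ for $i<l$, define
$$A(u)x:=g\sum_{0\le i\le l\le L-i/2}c_{il}\,u_i\,x_l .$$
Since $R^2=\sum_{i\le l}c_{il}R_iR_l$, pointwise Gaussian moment bounds give
$$\|gR^2-A(R)R\|_{(2)}\le C\sum_{i\ge0}\ \sum_{l>L-i/2}(n_in_l)^{-1/2}\le\frac{C}{n}2^{-L/2}\le Cn^{-3/2}.\tag{4}$$

Set $\alpha_i=2^{i/8}n^{-1/2}$ and $s_i=4\alpha_i^2/n_i=4n^{-2}2^{-3i/4}$. With new independent standard Gaussians $z_j$, let
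$$Z=\sum_{i\le L}\sqrt{s_i}\sum_{j\in\text{band }i}z_j\phi_j,\qquad U=\Pi_LR+Z,\qquad\Xi=R+A(U)R .$$
The process $\Xi$ is Gaussian given $U$. On band $i$ we have $\lambda_j/s_i\le\frac14 2^{-5i/4}$, so $Z_i(t)$ and $U_i(t)$ have variance at most $C\alpha_i^2$. Therefore
$$\|A(Z)R\|_{(4)}+\|A(U)R\|_{(4)}\le C\sum_{i\le l}\alpha_in_l^{-1/2}\le C/n.\tag{5}$$

Let $\mathcal G$ be the set of $u$ in the range of $\Pi_L$ such that
$$\|u_i\|\le C_0\alpha_i\quad\text{and}\quad\|u_i\|_\infty\le C_0\alpha_i\sqrt{\log n}\qquad\text{for all }i\le L.$$
Bernstein's inequality gives $\|u_i'\|_\infty\le\pi n_i\|u_i\|_\infty$. Thus $\|u_i\|_\infty$ is at most twice the maximum of $|u_i|$ over a grid of $Cn^2$ points. By Gaussian and chi-square tail bounds, we can fix $C_0$ so that each of $Z$ and $U$ lies in $\mathcal G$ with probability at least $1-n^{-6}$.

**Step 2 (operator bounds).** The Cameron–Martin space of $R$ is $H=\{h\in H^1(0,1):h(0)=0\}$, with orthonormal basis $h_j=\sqrt{\lambda_j}\phi_j$. Its norm satisfies
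$$\|h'\|\le|h|_H\le\|h'\|+\pi n\|h\|.$$
We regard $A(u)$ as a finite-rank operator on $H$, and write $\iota:H\to\mathcal X$ for the inclusion. For $i\le l$, let $T_{il}x=gu_ix_l$. The product rule gives
$$|T_{il}x|_H\le C\big(n\|u_ix_l\|+\|u_i'x_l\|+\|u_ix_l'\|\big).$$
If $|x|_H=1$, then $\|x_l\|\le1/n_l$ and $\|x_l'\|\le1$. If $j$ is in band $l$, then $\|h_j\|_\infty\le\sqrt2/n_l$ and $\|h_j'\|_\infty\le\sqrt2$. Using Bernstein's inequality and $\|u_i'\|\le\pi n_i\|u_i\|$, we obtain
$$\|T_{il}\|_{\rm op}\le C\|u_i\|_\infty,\qquad\|T_{il}\|_{\rm HS}\le Cn_l^{1/2}\|u_i\|,\qquad\|\iota T_{il}\|_{\rm HS}\le Cn_l^{-1/2}\|u_i\|.\tag{6}$$

Let $u\in\mathcal G$ and $A=A(u)$. Then $AP_l=0$ for $l>L$. For $l\le L$, summing (6) over $i\le l$ gives
$$\|AP_l\|_{\rm op}\le C\alpha_l\sqrt{\log n},\qquad\|AP_l\|_{\rm HS}\le C\alpha_ln_l^{1/2},\qquad\|\iota AP_l\|_{\rm HS}\le C\alpha_ln_l^{-1/2}.\tag{7}$$
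Since $\alpha_L\le n^{-3/8}$, for large $n$ we also have
$$\|A\|_{\rm op}\le\tfrac1{12},\qquad\|A\|_{\rm HS}\le C\sum_{i\le l\le L-i/2}2^{i/8+l/2}\le C\sqrt n.\tag{8}$$

**Step 3 (an entropy bound).** Put $S(u)=A(u)+A(u)^*$. Working in the basis $(h_j)$, where $R$ is standard, define
$$\mu:=\mathbb E\big[\mathcal N(0,I+S(Z))\mid Z\in\mathcal G\big].$$
We claim that, as a law on $\mathcal X$,
$$W_2^2(\mu,R)\le Cn^{-3}\log n.\tag{9}$$

Let $\kappa_l$ be the relative entropy of the first $n_l$ coordinates of $\mu$ with respect to the standard Gaussian. Let $Z'$ be an independent copy of $Z$, with coefficients $z'$. Write $S_l=\Pi_lS(Z)\Pi_l$, $S_l'=\Pi_lS(Z')\Pi_l$ and $\bar l=\min(l,L)$. By (F1) and (F5),
$$\kappa_l\le\log\mathbb E\big[\det(I-S_lS_l')^{-1/2}\mid Z,Z'\in\mathcal G\big].$$
If $\|T\|_{\rm op}\le\frac12$, the logarithmic series gives $-\frac12\log\det(I-T)\le\frac12\operatorname{tr}T+\|T\|_{\rm HS}^2$. For $Z,Z'\in\mathcal G$, (7) gives
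$$\|S_lS_l'\|_{\rm HS}^2\le\|S_l\|_{\rm op}^2\|S_l'\|_{\rm HS}^2\le C\alpha_{\bar l}^4\,n_{\bar l}\log n.$$
Removing the conditioning, we get
$$\kappa_l\le Cn^{-6}+C\alpha_{\bar l}^4\,n_{\bar l}\log n+\log\mathbb E\,e^{\frac12\operatorname{tr}(S_lS_l')}.\tag{10}$$

The map $\mathcal T:z\mapsto S_l$ is linear, with values in the Hilbert–Schmidt operators. Hence $\operatorname{tr}(S_lS_l')=\langle z,\Gamma z'\rangle$ with $\Gamma=\mathcal T^*\mathcal T$. The restriction $\mathcal T_i$ of $\mathcal T$ to band $i$ has rank at most $n_i$, and $\|\mathcal T_i\|_{\rm op}^2\le Cn_{\bar l}s_i$ by (6). The operator $\Gamma$ has the same nonzero eigenvalues as $\sum_i\mathcal T_i\mathcal T_i^*$. Therefore
$$\|\Gamma\|_{\rm op}\le Cn_L\sum_is_i\le C\theta,\qquad\|\Gamma\|_{\rm HS}\le Cn_{\bar l}\sum_is_i\sqrt{n_i}\le Cn_{\bar l}\,n^{-3/2}.$$
These constants do not depend on $\theta$. Fix $\theta$ so that $\|\Gamma\|_{\rm op}\le1$. The expectation in (10) then equals $\det(I-\Gamma^2/4)^{-1/2}\le\exp\|\Gamma\|_{\rm HS}^2$. Thus
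$$\kappa_l\le Cn_{\bar l}^2\,n^{-3}+C\alpha_{\bar l}^4\,n_{\bar l}\log n.$$

Now couple $\mu$ with the standard Gaussian one band at a time. At stage $l$, optimally couple the conditional law of band $l$, given the earlier bands, with a standard Gaussian vector. By (F1) and the chain rule for entropy, the expected squared Euclidean cost of this stage is at most $2\kappa_l$. In $\mathcal X$, band $l$ has weight at most $n_l^{-2}$. So
$$W_2^2(\mu,R)\le2\sum_{l\ge0}n_l^{-2}\kappa_l\le Cn^{-3}\sum_{l\le L}\big(1+2^{-l/2}\log n\big),$$
which proves (9).

**Step 4 (removing the noise).** Let $\eta=R+A(Z)R$. We first compare $\eta$ with $\mu$. Fix $Z\in\mathcal G$ and put
$$A=A(Z),\qquad E=(I+A)^{-1}A,\qquad T=(I+A)(I-EE^*)^{1/2}.$$
Then $TT^*=I+S(Z)$, and
$$(I+A)-T=AA^*(I+A^*)^{-1}\big(I+(I-EE^*)^{1/2}\big)^{-1}.$$
Couple $\eta=\sum_j\xi_j(I+A)h_j$ with $\sum_j\xi_jTh_j$. By (7), their root mean square distance in $\mathcal X$ is at most
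$$2\|\iota AA^*\|_{\rm HS}\le2\sum_l\|\iota AP_l\|_{\rm HS}\|AP_l\|_{\rm op}\le C\sqrt{\log n}\sum_l\alpha_l^2n_l^{-1/2}\le Cn^{-3/2}\sqrt{\log n}.$$
Combine this with (9) and Lemma 5(i), whose moment condition follows from (5). On an enlarged probability space there is then a copy $\tilde R$ of $R$ with
$$\|\eta-\tilde R\|_{(2)}\le Cn^{-3/2}\sqrt{\log n}.$$
By (5), also $\|R-\tilde R\|_{(2)}\le C/n$.

For real $x,y$ and $\tau>0$,
$$|x^2-y^2|\le2\tau|x-y|+x^2\mathbf 1_{|x|>\tau}+y^2\mathbf 1_{|y|>\tau}.$$
Apply this pointwise with $\tau=C\sqrt{\log n/n}$. Gaussian tails give $\|R^2-\tilde R^2\|_{(2)}\le Cn^{-3/2}\sqrt{\log n}$. Since $\Xi=\eta+A(R)R$, (4) yields
$$\|\Xi-\tilde R-g\tilde R^2\|_{(2)}\le Cn^{-3/2}\sqrt{\log n}.\tag{11}$$

**Step 5 (finitely many labels).** Given $U=u\in\mathcal G$, the sequence $(\xi_j)$ has law $\mathcal N(a,I-J)$ with $J$ diagonal. For $j$ in band $i\le L$,
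$$J_{jj}=\frac{\lambda_j}{\lambda_j+s_i}\le\tfrac142^{-5i/4},\qquad a_j=\frac{\sqrt{\lambda_j}\,\langle u,\phi_j\rangle}{\lambda_j+s_i},$$
and the remaining entries vanish. Hence $\|J\|_{\rm HS}^2\le Cn$ and
$$|a|^2\le\sum_i\frac{\|u_i\|^2}{(n_is_i)^2}\le C\sum_i\alpha_i^{-2}\le Cn.$$
With $A=A(u)$, the conditional law $\nu_u$ of $\Xi$ has mean $(I+A)a$ and covariance $I+S:=(I+A)(I-J)(I+A)^*$. By (8), $\|S\|_{\rm op}\le\frac12$ and $\|S\|_{\rm HS}^2\le Cn$.

If $\rho$ is the law of $R$, (F5) gives $\int(d\nu_u/d\rho)^2d\rho\le e^{Cn}$. By Lemma 5(ii), $\mathcal E_K(\Xi)\le Cn^{-3/2}$ once $\log K$ exceeds a large multiple of $n$. Together with (11), this proves the proposition. ∎

### B.3 Proof of Theorem 2: upper bound

**Step 1 (the drift).** Reweight the joint law of $(M,R)$ in (1) by $\Psi(M+R)$, so that $M+R$ has the law of $Y$. Given $M=y$, the new law of $R$ has density proportional to $\Psi(y+\cdot)$ with respect to the old one.

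We have $\|h\|_\infty\le(2\sum_j\lambda_j)^{1/2}|h|_H$, so the logarithm of this density is $Cn^{-1/2}$-Lipschitz along $H$. By (F1) and (F2), the two laws of $R$ are at squared distance at most $Cn^{-2}\cdot n^{-1}$. Hence
$$W_2(Y,\hat M+R)\le Cn^{-3/2},$$
where $\hat M$ has the reweighted law of $M$, and $R$ is independent of $\hat M$ with its original law.

**Step 2 (the coarse path).** Let $\mathcal G_0$ be the set of $y\in\operatorname{span}(\phi_1,\dots,\phi_n)$ with $\|y'\|^2\le4n$. A chi-square bound gives $\mathbb P(M\notin\mathcal G_0)\le e^{-cn}$. By Cauchy–Schwarz, $\mathbb P(\hat M\notin\mathcal G_0)\le Ce^{-cn}$ with a smaller $c$.

For $y\in\mathcal G_0$, let $\nu_y$ be the law of $y+R$. Applying (F5) with $S=\operatorname{diag}(\omega_j^2/\omega_n^2-1)_{j\le n}$ gives
$$\int(d\nu_y/d\mathbb W)^2\,d\mathbb W\le e^{\|y'\|^2}\prod_{j\le n}\frac{\omega_n}{\omega_j}\le e^{Cn}.$$
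Now use Lemma 5(ii) and the Lipschitz property of $f$. They show that $P$ is within $Cn^{-3/2}$ of an average of at most $e^{Cn}$ laws of processes $f(y+R)$, with $y\in\mathcal G_0$.

**Step 3 (the remainder).** For $y\in\mathcal G_0$ we have $\|y'\|_\infty\le\sqrt{2n}\,\|y'\|\le3n$. So $g=\frac12\sigma'(f(y))$ satisfies the hypothesis of Proposition 1, uniformly in $y$. The remainder in (2) is at most $Cn^{-3/2}$ in $\|\cdot\|_{(2)}$, and the affine map $x\mapsto f(y)+f'(y)x$ is $\|\sigma\|_\infty$-Lipschitz.

Thus each $f(y+R)$ is within $Cn^{-3/2}\sqrt{\log n}$ of a mixture of at most $e^{Cn}$ Gaussian measures. Averaging these mixtures gives the same statement for $P$, with a larger $C$. Take $n=\lfloor c\log K\rfloor$. ∎

### B.4 Proof of Theorem 2: lower bound

For a standard Gaussian vector $G\in\mathbb R^d$, put $c_d=\mathbb E|G|$ and $v_d=\operatorname{Var}|G|=d-c_d^2\le1$.

**Lemma 6.** *If $d\ge5$ and $Z\sim\mathcal N(a,\Sigma)$ in $\mathbb R^d$, then $\operatorname{Var}|Z|\ge\frac{v_d}d\,\mathbb E|Z|^2-\frac Cd|a|^2$.*

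*Proof.* Write $Z=a+\Sigma^{1/2}G$, $\tau=\operatorname{tr}\Sigma/d$ and $\varphi(r)=(|a|^2+\tau r^2)^{1/2}$. Then $\mathbb E[|Z|^2\mid|G|]=\varphi(|G|)^2$. So $|Z|$ and $\varphi(|G|)$ have the same second moment, and Jensen's inequality gives $\operatorname{Var}|Z|\ge\operatorname{Var}\varphi(|G|)$.

The function $\varphi$ is convex and nondecreasing, with $\varphi'(r)^2\ge\tau-|a|^2/r^2$. For independent copies $r,r'$ of $|G|$, it follows that
$$\operatorname{Var}\varphi(|G|)\ge\tfrac12\,\mathbb E\Big[(r-r')^2\Big(\tau-\frac{|a|^2}{\min(r,r')^2}\Big)\Big]\ge\tau v_d-\frac{C|a|^2}d.$$
Here we used $\mathbb E(r-r')^4\le C$ and $\mathbb Er^{-4}=\frac1{(d-2)(d-4)}$. Finally, $d\tau=\mathbb E|Z|^2-|a|^2$. ∎

Split $[0,1]$ into $m$ equal blocks, and each block into $d$ equal cells. Put $N=md$. Let $t_j$ be the left endpoint of cell $j$, and let $\psi_j$ be its $L^2$-normalized Haar function. Write $\langle x\rangle_i$ for the average of $x$ over block $i$, and define
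$$D_ix=\big(\sqrt{12}\,N\langle x,\psi_j\rangle\big)_{j\in\text{block }i}\in\mathbb R^d,\qquad\Phi_i(x)=|D_ix|-c_d\,\sigma(\langle x\rangle_i).$$
If $\Pi^{(d)}$ projects onto the span of the $\psi_j$, then
$$\frac1m\sum_i|D_ix|^2=12\,md^2\,\|\Pi^{(d)}x\|^2.\tag{12}$$

The entries $G_j$ of the vectors $D_iB$ equal $\int\vartheta_j\,dB$, where $\vartheta_j(t)=\sqrt{12}N\int_t^1\psi_j$ has unit norm and is supported in cell $j$. Thus $G_j$ is standard Gaussian and independent of $(B_t)_{t\le t_j}$. Put $\sigma_j=\sigma(X_{t_j})$ and $\zeta_i=(\sigma_jG_j)_{j\in\text{block }i}$. By Itô's isometry and the boundedness of $b$, $\|\int\vartheta_j\,dX-\sigma_jG_j\|_{(2)}\le CN^{-1/2}$. Hence
$$\|D_iX-\zeta_i\|_{(2)}\le Cm^{-1/2},\qquad\|D_iX\|_{(2)}\le C\sqrt d.\tag{13}$$

**Lemma 7.** *Let $U\in\{1,\dots,K\}$, $K\ge2$, be coupled arbitrarily with $X$.*

*(i) For deterministic orthogonal projections $O_{k,i}$ on $\mathbb R^d$ of rank at most two,*
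$$\frac1m\sum_i\mathbb E|O_{U,i}D_iX|^2\le C\Big(1+\frac{\log K}m\Big).$$

*(ii) If $5\le d\le m$, then $\mathbb E\Phi_i(X)^2\le\frac{v_d}d\,\mathbb E|D_iX|^2+Cm^{-1/2}$ for every $i$.*

*(iii) If $\sigma$ is not constant, there is $C_1\ge1$ such that, for $m\ge C_1\log K$ and every real array $\varphi(k,i)$,*
$$\frac1m\sum_i\mathbb E\big|\sigma^2(\langle X\rangle_i)-\varphi(U,i)\big|\ge m^{-1/2}.$$

*Proof of (i).* Let $\mathcal F_i$ be generated by $B$ up to the start of block $i$. Conditioning cell by cell gives $\mathbb E[e^{\langle v,\zeta_i\rangle}\mid\mathcal F_i]\le e^{C|v|^2}$ for all $v\in\mathbb R^d$. Averaging over a Gaussian $v$ of small variance in the range of $O_{k,i}$ gives $\mathbb E[e^{c|O_{k,i}\zeta_i|^2}\mid\mathcal F_i]\le2$. Therefore
$$\mathbb E\exp\Big(c\max_k\sum_i|O_{k,i}\zeta_i|^2\Big)\le2^mK.$$
Apply Jensen's inequality and (13).

*Proof of (ii).* Sums run over block $i$. Let $G=(G_j)_j$, let $\sigma_*$ be the first $\sigma_j$ in the block, and put $\hat\sigma^2=\frac1d\sum_j\sigma_j^2$. For each $p$, $\|\sigma_j-\sigma_*\|_{(p)}\le C_pm^{-1/2}$. We have the identity
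$$|\zeta_i|^2-\hat\sigma^2|G|^2=\sum_j(\sigma_j^2-\sigma_*^2)(G_j^2-1)+(\sigma_*^2-\hat\sigma^2)(|G|^2-d).$$
The first term on the right is a martingale sum. By the Burkholder and Hölder inequalities, both terms are at most $C\sqrt{d/m}$ in $\|\cdot\|_{(4)}$. Divide by $|\zeta_i|+\hat\sigma|G|\ge c|G|$ and use $\||G|^{-1}\|_{(4)}\le Cd^{-1/2}$. This gives
$$\big\||\zeta_i|-\hat\sigma|G|\big\|_{(2)}\le Cm^{-1/2}.$$

Next, $\|\frac1d\sum_jX_{t_j}-\langle X\rangle_i\|_{(2)}\le CN^{-1/2}$. A Taylor expansion of $\sigma^2$ around $\langle X\rangle_i$ therefore gives
$$\|\hat\sigma-\sigma(\langle X\rangle_i)\|_{(2)}\le C(N^{-1/2}+m^{-1})\le CN^{-1/2}.$$
Since $c_d\le\sqrt d$, these estimates and (13) show that $\Phi_i(X)$ is within $Cm^{-1/2}$ of $\hat\sigma(|G|-c_d)$ in $\|\cdot\|_{(2)}$. The same is then true of $\sigma_*(|G|-c_d)$, whose second moment is $v_d\mathbb E\sigma_*^2$ by independence. Finally, (13) gives $\frac1d\mathbb E|D_iX|^2=\mathbb E\sigma_*^2+O(m^{-1/2})$.

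*Proof of (iii).* Put $q=\sigma^2\circ f$, and choose a nondegenerate compact interval $J$ on which $|q'|\ge c$. The event $\Omega_0=\{Y_t\in J\text{ for all }t\in[\frac12,1]\}$ has probability $p_0>0$.

Let $\varphi_k$ be the step function with values $\varphi(k,i)$. Clip it to $q(J)$ and apply $(q|_J)^{-1}$, obtaining a function $y_k$. On $\Omega_0$ we have $|q(Y_t)-\varphi_k(t)|\ge c|Y_t-y_k(t)|$ for $t\ge\frac12$. By (3) and (F4),
$$\mathbb P\Big(\Omega_0,\ \min_k\int_0^1|\sigma^2(X_t)-\varphi_k(t)|\,dt\le r\Big)\le CKe^{-c/r^2}.$$
This is at most $p_0/2$ when $r$ is a small multiple of $(\log K)^{-1/2}$. Hence
$$\mathbb E\int_0^1|\sigma^2(X_t)-\varphi_U(t)|\,dt\ge c(\log K)^{-1/2}.$$
Replacing $X_t$ by its block average changes the left side by at most $Cm^{-1/2}$. Take $C_1$ large. ∎

We now prove the lower bound. Since $\mathcal E_K$ is nonincreasing, we may assume that $K$ is large. Let $Q$ be a mixture of $K$ Gaussian measures. Couple $X$ optimally with $\tilde X\sim Q$, and let $U$ be the component label of $\tilde X$. Put $\varepsilon=W_2(P,Q)$ and $m=\lceil C_1\log K\rceil$. We must show that $\varepsilon^2\ge cm^{-3}\log m$, so we may assume $\varepsilon\le1/m$.

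From now on, $i$ is a uniformly random block, independent of everything else, and expectations include $i$. Fix a power of two $d\in[m^{2/3},m]$. We claim that
$$\delta:=\|D_i(X-\tilde X)\|_{(2)}\ge c\,d/m.\tag{14}$$
In proving this we may assume $\delta\le1$.

**Step 1 (conditioning).** Let $\mathcal H$ be generated by $(U,i,\langle\tilde X\rangle_i)$. Given $\mathcal H$, the vector $D_i\tilde X$ is Gaussian. By Gaussian regression, its covariance $\Sigma$ depends only on $(U,i)$. Its mean $a$ lies in a subspace of dimension at most two that depends only on $(U,i)$. Let $O_{U,i}$ project onto this subspace. Jensen's inequality and Lemma 7(i) give
$$\mathbb E|a|^2\le\mathbb E|O_{U,i}D_i\tilde X|^2\le C.$$
Let $r$ and $v$ be the conditional mean and variance of $|D_i\tilde X|$ given $\mathcal H$. With $\Delta:=\|r-c_d\sigma(\langle\tilde X\rangle_i)\|_{(2)}$,
$$\mathbb E\Phi_i(\tilde X)^2=\mathbb Ev+\Delta^2.\tag{15}$$

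**Step 2 (an upper bound on $\Delta$).** We have
$$\|\Phi_i(X)-\Phi_i(\tilde X)\|_{(2)}\le\delta+C\sqrt d\,\varepsilon\le\delta+Cm^{-1/2}.$$
By Lemma 7(ii) and (13),
$$\mathbb E\Phi_i(\tilde X)^2\le\frac{v_d}d\,\mathbb E|D_iX|^2+C(\delta+m^{-1/2})\le C.$$
By Lemma 6 and (13),
$$\mathbb Ev\ge\frac{v_d}d\,\mathbb E|D_i\tilde X|^2-\frac Cd\ge\frac{v_d}d\,\mathbb E|D_iX|^2-C(\delta+m^{-1/2}).$$
So (15) gives $\Delta^2\le C(\delta+m^{-1/2})$ and $\mathbb Ev\le C$.

**Step 3 (a lower bound on $\Delta$).** Since $r^2=\operatorname{tr}\Sigma+|a|^2-v$, we have $\mathbb E|r^2-\operatorname{tr}\Sigma|\le C$. By Cauchy–Schwarz,
$$\mathbb E|r^2-c_d^2\sigma^2(\langle\tilde X\rangle_i)|\le C\sqrt d\,\Delta.$$
Apply Lemma 7(iii) to the array $\operatorname{tr}\Sigma/c_d^2$, and use $c_d^2\ge d-1$:
$$m^{-1/2}\le\mathbb E\big|\sigma^2(\langle X\rangle_i)-\operatorname{tr}\Sigma/c_d^2\big|\le C\big(\varepsilon+d^{-1}+d^{-1/2}\Delta\big).$$
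Because $\varepsilon+d^{-1}\le2m^{-2/3}$, this gives $\Delta^2\ge cd/m$ for large $m$. Since $d/m\ge m^{-1/3}$, comparison with Step 2 proves (14).

**Step 4 (summing over bands).** By (12) and (14),
$$\mathbb E\|\Pi^{(d)}(X-\tilde X)\|^2=\frac{\delta^2}{12md^2}\ge cm^{-3}.$$
For distinct powers of two $d$, the projections $\Pi^{(d)}$ have orthogonal ranges. There are at least $c\log m$ such values in $[m^{2/3},m]$. Hence $\varepsilon^2\ge cm^{-3}\log m$. ∎

### B.5 Proof of Theorem 3

Here $f$ is affine, so we may take $P=\Psi\mathbb W$.

**Step 1 (an exact mixture).** Let $p_s$ be the density of $\mathcal N(0,s)$. Suppose that $h>0$ is smooth and $|h'|+|h''|\le\kappa h$. Integrating the $s$-derivative of $e^{-\kappa s/2}p_s*h$ gives
$$h=e^{-\kappa/2}\,p_1*h+\frac12\int_0^1e^{-\kappa s/2}\,p_s*(\kappa h-h'')\,ds.$$
Thus $h(x)=\int p_s(x-y)\,\mathsf m_h(ds,dy)$, where
$$0\le\mathsf m_h(ds,dy)\le Ch(y)\,(\delta_1+\mathrm{Leb}_{(0,1)})(ds)\,dy.$$

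Apply this to $e^F$ and to $q=c_0-V$, with $c_0=1+\|V\|_\infty$. Expanding $\exp\int_0^1q(w_t)\,dt$ as a power series gives
$$\Psi(w)=\int G_u(w)\,\varrho(du),\qquad G_u(w)=\prod_{i=0}^rp_{s_i}(w_{t_i}-y_i).$$
Here $u=(r,(t_i,s_i,y_i)_{i=0}^r)$ with $t_0=1$. For each $r\ge0$, the positive measure $\varrho$ is
$$\frac{e^{-c_0}}{r!}\,\mathsf m_{e^F}(ds_0,dy_0)\prod_{i=1}^rdt_i\,\mathsf m_q(ds_i,dy_i).$$
Each $G_u\mathbb W$ is a positive multiple of a Gaussian measure, namely Wiener measure conditioned on finitely many noisy observations. This proves the first assertion.

**Step 2 (integrability).** For $s\le1$,
$$p_s(x-y)\le\frac{C(1+|x|)^{3/2}}{\sqrt s\,(1+|y|)^{3/2}},\qquad e^{F(y)}p_s(x-y)\le\frac{Ce^{C|x|}}{\sqrt s\,(1+|y|)^{3/2}}.$$
Both bounds are integrable in $(s,y)$, and $\Psi^{-1}\le Ce^{C\|w\|_\infty}$. With $a_u=\|G_u/\Psi\|_{L^2(P)}$, we obtain
$$\mathcal M:=\int a_u\,\varrho(du)\le\sum_{r\ge0}\frac{C^{r+1}}{r!}\Big(\mathbb E\big[(1+\|B\|_\infty)^{3r}e^{C\|B\|_\infty}\big]\Big)^{1/2}\le\sum_{r\ge0}\frac{C^{r+1}(r+1)^{3r/4}}{r!}<\infty.$$

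**Step 3 (sampling).** Draw $u_1,\dots,u_K$ independently from $a_u\varrho(du)/\mathcal M$, and put
$$\Lambda=\frac{\mathcal M}K\sum_k\frac{G_{u_k}}{a_{u_k}\Psi}.$$
The mean of $\Lambda$ over this draw is the constant function $1$. So some realization satisfies $\|\Lambda-1\|_{L^2(P)}^2\le\mathcal M^2/K$. For $K\ge4\mathcal M^2$ this implies $\int\Lambda\,dP\ge\frac12$. Then $Q=\Lambda P/\int\Lambda\,dP$ is a mixture of $K$ Gaussian measures with $\chi^2(Q\|P)\le4\mathcal M^2/K$.

To pass to $W_2$ we use a standard transport argument (compare [17]). The map sending $w$ to the solution of $y=w+\int_0^\cdot\beta(y_s)\,ds$ is a bi-Lipschitz bijection of $\mathcal X$, by Gronwall's lemma. It sends $\mathbb W$ to $P$ and preserves relative entropy. Hence (F1) gives $W_2^2(Q,P)\le C\,\mathrm{KL}(Q\|P)\le C/K$. ∎

### B.6 Proof of Proposition 4

The upper bound already holds for point masses [4, Theorem 2.1]. For the lower bound, let $Q$ have diagonal covariances. Define $\tilde X$, $U$, $\varepsilon$ and $D_i$ as in Appendix B.4, now with $m=2$ blocks.

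Given $U$, let $a_i$ and $\Sigma_i$ be the mean and covariance of $D_i\tilde X$. Time reversal preserves each cosine up to sign, so it preserves the centered law of each component. It also exchanges the Haar functions of the two blocks, up to sign. Hence $|D_1\tilde X-a_1|$ and $|D_2\tilde X-a_2|$ have the same conditional mean. By the Gaussian Poincaré inequality, their conditional variances are at most $\|\Sigma_i\|_{\rm op}$. Thus
$$\mathbb E\big(|D_1\tilde X|-|D_2\tilde X|\big)^2\le C\sum_{i=1}^2\mathbb E\big(|a_i|^2+\|\Sigma_i\|_{\rm op}\big)\le C\sum_{i=1}^2\mathbb E|O_{U,i}D_i\tilde X|^2,$$
where $O_{U,i}$ projects onto the span of $a_i$ and a leading eigenvector of $\Sigma_i$. Lemma 7(i) and (12) now give
$$\mathbb E\big(|D_1X|-|D_2X|\big)^2\le C(\log K+d^2\varepsilon^2).\tag{16}$$

The martingale sum $\sum_j\sigma_j^2(G_j^2-1)$ over a block has variance at most $Cd$. Together with (13), this shows that $|D_iX|^2/d$ converges in probability, as $d\to\infty$, to the average of $\sigma^2(X_t)$ over block $i$. The two averages differ with positive probability, because $\sigma$ is not constant and $Y$ has full support among continuous paths starting at $0$.

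By Fatou's lemma, the left side of (16) is at least $cd$ for all large $d$. Taking $d=\lceil C\log K\rceil$ with $C$ large gives $\varepsilon^2\ge c/\log K$. ∎
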